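# Lifted Probabilistic Inference without Enumerating Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference reasons about how many individuals take each value, and ignores which individuals they are. For parametrized random variables with at most one argument, Poole, Bacchus and Kisyński showed that this takes time polynomial in the population size $n$. Their algorithm enumerates the counts, and we ask when the enumeration can be avoided. We prove two results. (1) Every such model can be solved to $b$ bits of relative accuracy in time polynomial in $\log n$, $b$, the length of the tables, and a number $\Lambda$. Here $\Lambda$ bounds $n^{d-2}|\ln\varphi|$ for the non-zero entries $\varphi$ of parfactors with $d\ge2$ logical variables. This recovers the earlier bound. It is polylogarithmic in $n$ for two logical variables with arbitrary input potentials, and for any number of logical variables when weights are scaled with the population. (2) The dependence on $\Lambda$ cannot be made polylogarithmic unless P = NP. For one fixed model with a single population and three logical variables, it is NP-hard to tell from $n$, written in binary, whether a marginal is nearly 0 or nearly 1.

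## 1 Introduction

Lifted probabilistic inference began with the parfactors of Poole [2003]. De Salvo Braz et al. [2005] and Milch et al. [2008] added counting, which merges assignments that differ only by a renaming of individuals. Poole et al. [2011] built counting into a search algorithm and obtained two bounds. Where inference on the grounding is polynomial in the population size $n$, their cost is polynomial in $\log n$. Where the grounding is exponential but no random variable has more than one argument, their cost is polynomial in $n$.

Later work widened the second class and lowered its exponent. Van den Broeck [2011] covered models with two logical variables. Van Bremen and Kuželka [2021] and Zheng et al. [2026] reduced the degree of the polynomial by exploiting the interactions between counts. With three logical variables and relations of several arguments, inference can be #P₁-hard [Beame et al., 2015; see also Jaeger, 2015]. The general algorithms in this line still enumerate counts, so their cost is a power of $n$. Limit theorems [Koponen, 2025] and estimates of the log partition function whose error grows with the model [Jain et al., 2017] do not give prescribed accuracy at a given $n$.

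This paper brings a logarithmic dependence on $n$ to the second class of Poole et al. The cost is governed by how sharply the log weight bends as a function of the counts. We turn the sum over counts into a few oscillatory integrals, and show that such integrals can be computed in polynomial time in fixed dimension (Theorem 1). We then show that three logical variables already allow enough bending for NP-hardness (Theorem 2).

Our answers are approximate, as they must be, since an exact partition function can have more than $n$ digits. The algorithm is deterministic, and its cost is polynomial in the number of correct digits. Each main step is preceded by an example of the difficulty it addresses.

## 2 Background

A **population** is a finite set of individuals. Populations are disjoint, and $n\ge2$ is their total size. A **parameter** is a logical variable ranging over one population. A **parametrized random variable (PRV)** is a functor with finite range, applied to parameters or constants.

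A **parfactor** $\langle C,V,\phi\rangle$ has inequality constraints $C$, PRVs $V$ and a table $\phi$. It stands for one factor for each assignment of individuals to its parameters that satisfies $C$. A **model** is a finite set of parfactors. Its **partition function** $Z$ is the product of all the factors, summed over all values of the ground random variables. The model is **unary** if every functor has at most one argument.

The **structure** of a model is everything except its tables and population sizes. We fix the structure, and constants denoted $C$ or hidden in $O(\cdot)$ may depend on it. Population sizes are written in binary. A table entry is a non-negative rational, or is $e^w$ for a rational weight $w$. The total length of the tables is $\ell$. The **curvature bound** is
$$\Lambda=1+\max\, n^{d-2}|\ln\varphi|,$$
where the maximum is over the non-zero entries $\varphi$ of parfactors with $d\ge2$ parameters, and is 0 if there are none.

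A conditional probability is a ratio of two partition functions. Queries and observations on a fixed number of named individuals add 0/1-valued parfactors. Observations of single-argument PRVs on many individuals can be given as counts, by splitting each population according to what is observed. So it suffices to compute $Z$.

### 2.1 Lifted inference by counting

Consider a unary model. As in Poole et al. [2011], split the parfactors so that parameters denote distinct unnamed individuals. Then branch on the no-argument PRVs and the random variables of named individuals. This gives a constant number of cases, and we treat one of them.

The **kind** of an unnamed individual is its population together with the values of its random variables. Let $k_1,\dots,k_q$ count the individuals of each kind. The counts for population $\tau$ sum to its number $n_\tau$ of unnamed individuals.

The number of factors that use a given table entry is a product of falling factorials of the $k_i$. Its degree is at most the number of parameters of the parfactor. Multiply each such polynomial by the logarithm of its entry and sum over the non-zero entries, to get a polynomial $Q$. Call $k$ **allowed** if it uses no zero entry. This depends only on the numbers $\min(k_i,d_{\max})$, where $d_{\max}$ is the largest number of parameters in a parfactor. The case contributes $Z'\prod_\tau n_\tau!$ to $Z$, where
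$$Z'=\sum_{k\text{ allowed}}e^{H(k)},\qquad H(k)=Q(k)-\sum_i\ln\Gamma(k_i+1).\tag{1}$$

For complex $k$ with $\operatorname{Re}k_i\ge0$ and $|k_i|\le n+2$, all second derivatives of $H$ are $O(\Lambda)$. For $Q$ this follows from the definition of $\Lambda$. For the other terms, $|(\ln\Gamma)''(z+1)|\le\sum_{j\ge1}(\operatorname{Re}z+j)^{-2}\le2$.

**Example 1.** Take $\langle\{x\ne y\},\{F(x),F(y)\},\phi\rangle$, where $F$ is Boolean and $\phi$ is $e^w$ if the two values agree and 1 otherwise. The branch with $F$ true for $n/2+t$ individuals has weight proportional to $\binom n{n/2+t}e^{2wt^2}$. For $w=1/n$, the exponential cancels the quadratic term in the logarithm of the binomial. The probability is then spread over about $n^{3/4}$ branches, so pruning light branches is not enough.

### 2.2 Computing with polynomials

Polynomials are written densely. For a fixed number of variables, the following take polynomial time [Basu et al., 2006]:

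- computing resultants and square-free parts;
- approximating the complex roots of a univariate polynomial;
- approximating the maximum of a polynomial on a rational polytope, by binary search with the decision procedure for the reals.

We also use the standard fact that integer divisors of an integer polynomial have coefficients of polynomial length.

## 3 Lifted Inference by Integration

**Theorem 1.** *Fix the structure of a unary model. There is a deterministic algorithm that takes the population sizes, the tables and an integer $b\ge1$, and either reports correctly that $Z=0$ or returns $\ln Z$ to within $2^{-b}$. Its running time is polynomial in $\log n$, $\ell$, $b$ and $\Lambda$.*

Throughout this section, $L$ is an integer of size $C_0(\Lambda+b+\log n)$ for a sufficiently large constant $C_0$, and $T=4(2L+1)^2$.

### 3.1 Intermediate representations

We enumerate small counts, and record only the order of magnitude of large ones. The division between magnitudes has to be smooth.

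Let $\sigma(t)$ be 0 for $t\le1$ and 1 for $t\ge2$. On $[1,2]$ let it be the multiple of $\int_1^t((v-1)(2-v))^L\,dv$ that makes it continuous. It has $L$ continuous derivatives. Put $\chi(t)=\sigma(t)-\sigma(t/2)$, which is supported on $[1,4]$. For $0\le k\le n$, telescoping gives
$$1=\bigl(1-\sigma(k/T)\bigr)+\sum_{a\in\{T,2T,4T,\dots\},\ a\le n}\chi(k/a).$$
Insert this identity into (1) for every count.

A **block** makes one of two choices for each count $k_i$. The count is either **fixed** at an integer $s_i\le2T$, with multiplier $1-\sigma(s_i/T)$, or **free** at a scale $a_i$, with multiplier $\chi(k_i/a_i)$. There are $L^{O(1)}$ blocks.

In each population that has a free count, use the population size to eliminate one free count. The remaining free counts form a vector $u\in\mathbb Z^D$ with $D\le q$, and $k=k(u)$ is an integer affine function. The **region** of the block is the polytope
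$$\Pi=\{u\in\mathbb R^D: a_i\le k_i(u)\le4a_i\text{ for all free }i\}.$$

Whether $k$ is allowed is the same for all vectors with the given fixed counts and with free counts at least $d_{\max}$. Discard a block if these vectors are not allowed, if its fixed counts contradict a population size, or if its region is empty.

Let $w(u)\in[0,1]$ be the product of the multipliers. Let $g(u)=w(u)e^{H(k(u))}$ on $\Pi$, and $g=0$ elsewhere. Then $Z'$ is the sum of $\sum_{u\in\mathbb Z^D}g(u)$ over the retained blocks.

**Lemma 1.** *In a retained block, let $u$ be a real point at which every free count is at least $T-1$. Then $e^{H(k(u))}\le e^{C\Lambda}Z'$.*

*Proof.* Round each coordinate of $u$ up or down at random, so that the resulting point $U$ has mean $u$. Each count moves by at most $q$. Since $T-1-q\ge d_{\max}$, the vector $k(U)$ is allowed, and so $H(k(U))\le\ln Z'$. In the Taylor expansion about $u$, the linear term has mean zero and the remainder is $O(\Lambda)$. Hence $H(k(u))\le\mathbb E\,H(k(U))+C\Lambda$. ∎

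In particular, $Z'=0$ exactly when no block is retained.

### 3.2 From sums to integrals

**Example 2.** Take $w=-1$ in Example 1. Almost all of the weight lies on a few values of $t$. Replacing the sum by an integral makes an error of about 1.4% for all large $n$, with a sign that depends on the parity of $n$.

The missing part is carried by the Fourier coefficients $\hat g(m)=\int g(u)e^{-2\pi i\,m\cdot u}\,du$. Few of them are needed.

**Lemma 2.** *In a retained block with $D\ge1$,*
$$\Bigl|\sum_{u\in\mathbb Z^D}g(u)-\sum_{m\in\mathbb Z^D,\ \|m\|_\infty\le L}\hat g(m)\Bigr|\le n^qe^{C\Lambda-L}Z'.$$

*Proof.* Fix a coordinate $j$ and a point $u\in\Pi$, and move $u_j$ by a complex number of modulus at most 1. Lemma 1 applies at the real part of the new point. Moving from there in the imaginary direction changes $H$ by a purely imaginary linear term plus $O(\Lambda)$. So $|e^H|\le e^{C\Lambda}Z'$ on this disc. Cauchy's estimate gives
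$$|\partial_j^{\,r}e^{H(k(u))}|\le r!\,e^{C\Lambda}Z'.$$

On each of $[1,2]$ and $[2,4]$, the function $\chi$ is a polynomial of degree $2L+1$ bounded by 1. Markov's inequality gives $|\chi^{(r)}|\le(T/2)^r$ for $r\le L$. Only two multipliers depend on $u_j$, and their scales are at least $T$, so $|\partial_j^{\,r}w|\le1$. By the Leibniz rule, $|\partial_j^Lg|\le3\,L!\,e^{C\Lambda}Z'$.

The function $g$ is $C^L$, and its support is bounded and has volume at most $n^q$. Integrating by parts $L$ times in the direction of the largest entry of $m\neq0$ gives
$$|\hat g(m)|\le3n^q\,L!\,(2\pi\|m\|_\infty)^{-L}e^{C\Lambda}Z'.$$
Since $L>D$, the Poisson summation formula $\sum_ug(u)=\sum_m\hat g(m)$ applies. Finally,
$$\sum_{\|m\|_\infty>L}L!\,(2\pi\|m\|_\infty)^{-L}=O\bigl(L^q(2\pi)^{-L}\bigr)=O(e^{-L}).\qquad∎$$

Poisson summation also underlies the polylogarithmic evaluation of quadratic exponential sums by Hiary [2011]. Our exponents have arbitrary degree, so the integrals need a method of their own.

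### 3.3 Integration

**Example 3.** Let $f=-N(u_2-u_1^2)^2$ on the unit square, with $N$ exponentially large. The mass of $e^f$ lies in a thin curved band, and following the band with rectangles takes exponentially many of them. However, the roots of $1-f$ as a polynomial in $u_2$ are $u_1^2\pm i/\sqrt N$. In a coordinate that moves with these roots, the band is straight.

The general argument uses such a moving coordinate at every level. It borrows the projection by discriminants of Collins [1975] and the slicing between critical values of Lairez et al. [2019]. Covers by logarithmically many analytic pieces go back to Yomdin [2008] and Binyamini and Novikov [2019]. We need a bound on bit complexity in all the data together, and we prove it directly.

**Lemma 3.** *Fix $D\ge1$. Let $\Pi\subseteq[0,1]^D$ be a rational polytope, let $w$ and $f$ be rational polynomials with $f\le0$ on $\Pi$, and let $\omega$ be rational. Then*
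$$\int_\Pi w(u)\,e^{f(u)}\,e^{2\pi i\omega u_1}\,du$$
*can be computed to within $2^{-b}$ in time polynomial in $s$, the sum of $b$ and the input length.*

*Proof.* We repeatedly use the following fact.

> $(*)$ Let $h$ be holomorphic and zero-free on the unit disc, with $|h|\le2^S$ and $|h(0)|\ge2^{-S}$, where $S\ge1$. For $0<\eta\le1$ and $|z|\le\eta/(16S)$, we have $|h(z)/h(0)-1|\le\eta$.

Indeed, $\log(h/h(0))$ has real part at most $2S$. By the Borel–Carathéodory inequality, its modulus is at most $8S|z|$ for $|z|\le1/2$.

**Projection.** Assume that $\Pi$ is non-empty and that none of the affine forms defining it is constant. Let $g_D$ be $we^f$ on $\Pi$ and 0 elsewhere, and let $g_{j-1}=\int_0^1g_j\,du_j$. These functions are bounded by $2^{s^{O(1)}}$.

Let $P_D$ be the square-free part of the product of $u_D(u_D-1)$, $1-f$ and the affine forms. For $j=D,\dots,2$, let $R_j$ be the resultant of $P_j$ and $\partial P_j/\partial u_j$ with respect to $u_j$. Let $P_{j-1}$ be the square-free part of $u_{j-1}(u_{j-1}-1)R_j$. Scale each $P_j$ to have integer coefficients. These polynomials are non-zero and computable in time $s^{O(1)}$.

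Call a holomorphic map $\gamma$ from the unit disc to $\mathbb C^j$ **admissible** if its coordinates have modulus at most 2, it maps $(-1,1)$ into $[0,1]^j$, and $P_j\circ\gamma$ has no zeros.

**Claim.** *For every $B\ge s$ there is $N=B^{O(1)}$ with the following property. If $\gamma$ is admissible and $|P_j(\gamma(0))|\ge2^{-B}$, then on $[-1/N,1/N]$ the function $g_j\circ\gamma$ is within $2^{-B}$ of a polynomial of degree at most $N$.*

**The case $j=D$.** No affine form changes sign along the real part of the curve. So that part lies either outside $\Pi$, where $g_D=0$, or inside $\Pi$. In the second case, $h=1-f\circ\gamma$ is zero-free, is bounded by $2^{s^{O(1)}}$, and has $h(0)\ge1$. By $(*)$, $\operatorname{Re}h>0$ on a disc of radius $s^{-O(1)}$. On that disc $(we^f)\circ\gamma$ is holomorphic and bounded by $2^{s^{O(1)}}$. Truncating its Taylor series on the disc of half the radius proves the claim.

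**From $j$ to $j-1$.** Let $\gamma$ be admissible for $P_{j-1}$, with $|P_{j-1}(\gamma(0))|\ge2^{-B}$. Let $r$ and $c$ be the degree and leading coefficient of $P_j$ in $u_j$.

Both $c$ and $R_j$ divide a power of $P_{j-1}$, with exponent and cofactor of polynomial size. So they are zero-free along $\gamma$, and have modulus at least $2^{-B^{O(1)}}$ at $\gamma(0)$. The roots $\alpha_1(z),\dots,\alpha_r(z)$ of $P_j(\gamma(z),\cdot)$ are therefore distinct and holomorphic. Two of them are the constants 0 and 1.

Apply $(*)$ to $c\circ\gamma$. By Cauchy's root bound, all the roots have modulus at most $2^{B^{O(1)}}$ on a disc of radius $B^{-O(1)}$. The formula
$$R_j\circ\gamma=\pm (c\circ\gamma)^{2r-1}\prod_{l<m}(\alpha_l-\alpha_m)^2$$
then shows that each difference of roots has modulus at least $2^{-B^{O(1)}}$ at 0. Apply $(*)$ to these differences with $\eta=1/(8(r+1))$. Writing $v_l(z)=\alpha_l(z)-\alpha_l(0)$, we obtain
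$$|v_l(z)-v_m(z)|\le\eta\,|\alpha_l(0)-\alpha_m(0)|\tag{2}$$
on a disc of radius $B^{-O(1)}$. Rescale $z$ so that this is the unit disc.

For $t\in[0,1]$, put $\rho_l=|t-\alpha_l(0)|$ and $\rho=\min_l\rho_l$. Using the inverse-distance weights of Shepard [1968], define
$$\lambda_l(t)=\frac{\rho_l^{-2}}{\sum_m\rho_m^{-2}},\qquad a(z,t)=t+\sum_l\lambda_l(t)\,v_l(z).$$
The weights extend smoothly to the points where some $\rho_l$ is zero. Elsewhere they satisfy $\lambda_l\rho_l\le\rho$ and $|\lambda_l'|\le4\lambda_l/\rho$. By (2), for every $m$,
$$\bigl|(a(z,t)-\alpha_m(z))-(t-\alpha_m(0))\bigr|\le\eta\sum_l\lambda_l(\rho_l+\rho_m)\le\rho_m/8.\tag{3}$$
Take $m$ to be a nearest root and use $\sum_l\lambda_l'=0$. This gives
$$|\partial_ta-1|=\Bigl|\sum_l\lambda_l'(v_l-v_m)\Bigr|\le4\eta(r+1)=\tfrac12 .$$

For real $z$, the value $a(z,t)$ is real, because conjugate roots have equal weights. By (3), $a(z,\cdot)$ fixes 0 and 1, so it is an increasing bijection of $[0,1]$. Hence
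$$g_{j-1}(\gamma(z))=\int_0^1g_j\bigl(\gamma(z),a(z,t)\bigr)\,\partial_ta(z,t)\,dt.\tag{4}$$

The points $t$ with $\rho<\delta$ have measure at most $2r\delta$. Choose $\delta=2^{-B^{O(1)}}$ so that they contribute at most $2^{-B-1}$ to (4).

For every other $t$, the curve $z\mapsto(\gamma(z),a(z,t))$ is admissible for $P_j$. It avoids the roots by (3), and (3) for the root 0 gives $|a|\le2$. At $z=0$, the modulus of $P_j$ on this curve is at least $|c(\gamma(0))|\,\delta^r\ge2^{-B^{O(1)}}$.

Apply the claim for $j$ with a sufficiently large $B'=B^{O(1)}$, and replace the bounded holomorphic function $\partial_ta(\cdot,t)$ by a Taylor polynomial. The integrand of (4) is then within $2^{-B-1}$ of a polynomial in $z$ of degree $B^{O(1)}$, on an interval of radius $B^{-O(1)}$. The degree and the interval do not depend on $t$.

The uniform distance to the polynomials of a given degree is a supremum of linear functionals, each involving finitely many points. So the same bound holds after integrating over these $t$. This proves the claim.

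**Computation.** We need $\int_0^1g_1(u)e^{2\pi i\omega u}\,du$. At a rational point, $g_1$ can be evaluated directly if $D=1$. Otherwise it is evaluated by the lemma in dimension $D-1$, with $\omega=0$.

Approximate the roots of $P_1$. Remove intervals of radius about $\delta$ around their real parts, with $\delta=2^{-s^{O(1)}}$ small enough that the loss is at most $2^{-b-1}$. Let $u$ be a remaining point, at distance $\rho\ge\delta$ from the nearest real part. The curve $u+\rho z$ is admissible, and $|P_1(u)|\ge\delta^{\deg P_1}$. For a suitable $B=s^{O(1)}$, the claim shows that $g_1$ is within $2^{-B}$ of a polynomial of degree $N$ on $[u-\rho/N,u+\rho/N]$. Such intervals grow geometrically away from the removed ones. So what remains can be partitioned into $O(N\deg P_1\log(1/\delta))$ rational intervals, each contained in one of them.

On each interval, evaluate $g_1$ to within $2^{-B}$ at $2N^2+1$ equally spaced points. Use linear programming to find a polynomial of degree $N$ within $2^{1-B}$ of these values. By Markov's inequality, a polynomial of degree $N$ is bounded on the interval by twice its maximum on these points. The fitted polynomial is therefore within $O(2^{-B})$ of $g_1$ throughout the interval.

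Its integral against $e^{2\pi i\omega u}$ has a closed form, which can be evaluated using polynomially many bits. The recursion has constant depth, so the total time is polynomial. ∎

### 3.4 The algorithm

> **Algorithm 1: computing $Z'$.**
> 1. List the retained blocks. If there are none, return 0.
> 2. Evaluate each block with $D=0$ directly.
> 3. Cut the region of every other block into pieces, according to whether each free count $k_i$ is less than $2a_i$.
> 4. On the closure of each non-empty piece, replace $H(k(u))$ by a rational polynomial $f$ within $e^{-L}$ of it. Find an integer $f_0$ with $\max f\le f_0\le\max f+2$.
> 5. For each piece and each $\|m\|_\infty\le L$, compute $\int we^{f-f_0}e^{-2\pi i\,m\cdot u}\,du$ to within $e^{-L}$.
> 6. Multiply each integral by its $e^{f_0}$, and return the real part of the total, including the terms from step 2.

*Proof of Theorem 1.* On a piece, $w$ is a rational polynomial, and each free count lies in an interval $[A,2A]$ with $A\ge T$. There, $L$ terms of Stirling's series approximate $\ln\Gamma(k_i+1)$ with error $o(e^{-L})$. Expanding these terms about $3A/2$ gives a polynomial of degree $O(L)$ with the same accuracy. Rounding its coefficients and those of $Q$ completes the construction of $f$.

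A rational affine change of variables puts the piece in the unit cube and makes the phase depend only on the first coordinate. So Lemma 3 performs step 5.

By Lemma 1, $e^{f_0}\le e^{C\Lambda}Z'$. Each replacement in step 4, each integral in step 5, and each truncation by Lemma 2 therefore causes an error of at most $n^qe^{C\Lambda-L}Z'$. There are $L^{O(1)}$ such errors, so their sum is at most $2^{-b-3}Z'$ when $C_0$ is large.

The final addition is done after factoring out the largest exponential, which is also at most $e^{C\Lambda}Z'$. Thus $O(L)$ significant bits suffice. Stirling's series gives $\ln n_\tau!$, and the non-negative contributions of the cases in Section 2.1 are added in the same way. Every step takes time polynomial in $L$ and $\ell$. ∎

The theorem has three consequences.

- **Fixed rational tables.** Here $\Lambda=n^{O(1)}$, and $Z$ is a fraction of $n^{O(1)}$ bits with a known denominator. Taking $b=n^{O(1)}$ recovers exact inference in time polynomial in $n$, the bound of Poole et al. [2011].
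- **Scaled weights.** Suppose each parfactor with $d\ge2$ parameters has weights of size at most $n^{2-d}(\log n)^{O(1)}$. Then the time is polynomial in $\log n$, $\ell$ and $b$, for any number of parameters. This includes the scaling by $n^{1-d}$ in unary domain-size aware models [Mittal et al., 2019], even at a phase transition.
- **Two parameters.** With rational tables and at most two parameters per parfactor, $\Lambda=O(\ell)$. The time is polynomial in the length of the whole input, tables included, and in $b$. Two-argument PRVs can be allowed here. Given the kinds, summing out each pair of individuals yields rational factors $r_{ij}^{k_ik_j}$ and $r_{ii}^{k_i(k_i-1)/2}$ [Beame et al., 2015]. This again has the form (1), with second derivatives $O(\ell)$.

## 4 Three Parameters

A fixed unary model with three parameters per parfactor has $\Lambda=O(n)$. We now show that such a model can be hard. Notation in this section is independent of Section 3.

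**Theorem 2.** *There are a constant $\delta>0$ and a fixed unary model with one population, Boolean PRVs, positive rational tables and at most three parameters per parfactor, for which the following holds. For a no-argument PRV $E$, given $n$ in binary, it is NP-hard to distinguish*
$$P(E)\ge1-2^{-n^\delta}\qquad\text{from}\qquad P(E)\le2^{-n^\delta}.$$

We reduce from the following NP-complete problem [Manders and Adleman, 1978; Garey and Johnson, 1979, problem AN1]. Given integers $0\le\alpha<\beta$ and $\gamma\ge1$, is there an integer $x$ with $1\le x\le\gamma$ and $x^2\equiv\alpha\pmod\beta$? Let $R$ be $\max(\beta,\gamma)$ plus a large constant.

De Loera et al. [2006] used the penalty $(x^2-\alpha-\beta y)^2$ to show that quartic integer optimization is hard. We have two further obstacles. Three parameters give only cubic polynomials, and the whole instance has to be carried by $n$.

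### 4.1 A fourth power from counting

In Example 1, cancelling the quadratic term in the logarithm of a binomial leaves a quartic term. This supplies the missing degree.

**Lemma 4.** *In polynomial time one can compute sizes $N_1,\dots,N_4$ and an integer polynomial $P$ of degree two in four variables, with all sizes and coefficients bounded by $R^{O(1)}$, such that the following holds. Let $k_1,\dots,k_4$ be independent, with $k_i\sim\mathrm{Binomial}(N_i,\frac12)$. Then*
$$\mathbb E\,2^{\,2k_3^2k_2+P(k)}$$
*is at least $2^R$ on a yes-instance and at most $2^{-R}$ on a no-instance.*

*Proof.* Put $\kappa=2R^{10}$, $W=\beta\kappa^2$, $\lambda=\beta\kappa$ and $m=W^2$. Let $\mu$ be an integer within 1 of $(6Wm^3\ln2)^{1/4}$, and let $\nu$ be an integer within 1 of $\mu^2/(m\ln2)$. Then $\mu=\Theta(W^{7/4})$ and $\nu=\Theta(W^{3/2})$.

Take sizes $\gamma-1$, $\gamma^2$, $\lambda\gamma$ and $2m$. Write $x=k_1+1$, $y=k_2$, $X=k_3$ and $U=k_4$. Set
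$$P=\tfrac W2+(2W\alpha+\nu)x^2-W(\alpha+\beta y)^2-W^3(X-\lambda x)^2-W^3(U-m-\mu x)^2.$$
The positive terms of the exponent are $o(W^3)$. So outcomes with $X\ne\lambda x$ or $U\ne m+\mu x$ contribute at most $2^{-W}$ in total.

Each pair $(x,y)$ has exactly one other outcome. The probability of its values of $x$, $y$ and $X$ is $2^{-o(W)}$, because $\gamma+\gamma^2+\lambda\gamma=o(W)$. For $U$, put $z=\mu x/m=O(W^{-1/4}R)$. The entropy estimate for binomial coefficients gives
$$-\ln\Pr(U=m+\mu x)=m\bigl[(1+z)\ln(1+z)+(1-z)\ln(1-z)\bigr]+O(\log m).$$
The bracket is $z^2+z^4/6+O(z^6)$, and $mz^6=O(W^{1/2}R^6)=o(W)$. By the choice of $\mu$ and $\nu$, this probability is $2^{-\nu x^2-Wx^4+o(W)}$.

Since $2X^2y=2W\beta x^2y$, the outcome contributes
$$2^{\,W/2-W(x^2-\alpha-\beta y)^2+o(W)}.$$
There are at most $R^4$ pairs $(x,y)$, and the square vanishes for one of them exactly on a yes-instance. The expectation is therefore at least $2^{W/4}$ on a yes-instance and at most $2^{-W/4}$ on a no-instance. ∎

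The polynomial $P$ has 15 coefficients. Write each as a difference of two non-negative integers, and call these integers $N_5,\dots,N_{34}$. Then $\Psi=2k_3^2k_2+P$ is a *fixed* cubic polynomial in the $k_i$ and the $N_i$. With $N=\sum_iN_i$ and $0\le k_i\le N_i$, it satisfies $|\Psi|\le17N^3$. Let $N_1^*,\dots,N_{34}^*$ be the values that encode our instance.

### 4.2 Encoding the instance in the population size

We store the $N_i^*$ in the fractional parts of multiples of $n$. Let $p_1,\dots,p_{34}$ be the first odd primes. Put $\xi_i=(\log_2p_i)/a$, where the integer $a$ is large enough that $\sum_i\xi_i\le\frac12$.

**Lemma 5.** *There is a constant integer $A$ with the following property. Given integers $M\ge2$ and $n_0\ge0$ and rationals $t_i$, one can find in polynomial time integers $n\in[n_0,n_0+M^A]$ and $h_i$ such that $|h_i-\xi_in-t_i|\le M^{-2}$ for all $i$.*

*Proof.* Baker [1975, Theorem 3.1] shows that a non-zero integer combination of the logarithms of fixed primes, with coefficients bounded by $B\ge2$, has modulus at least $B^{-C}$. With unique factorization, this implies that $v\cdot\xi$ is at distance at least $B^{-C'}$ from the integers, for every non-zero integer vector $v$ with $\|v\|_\infty\le B$.

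Consider $S$ consecutive points of the sequence $n\xi+t$ modulo 1. The Erdős–Turán–Koksma inequality [Drmota and Tichy, 1997] bounds their discrepancy by a constant times
$$\frac1B+\frac1S\sum_{0<\|v\|_\infty\le B}\Bigl|\sum_ne^{2\pi i\,n\,v\cdot\xi}\Bigr|=O\Bigl(\frac1B+\frac{B^{34+C'}}S\Bigr).$$
Take $B$ to be a large multiple of $M^{68}$, and $S=M^A$ with $A$ large. The discrepancy is then less than $(2M^2)^{-34}$, so a solution exists with error at most $M^{-2}/2$.

Replace the $\xi_i$ by rationals that change each $\xi_in$ by at most $M^{-2}/4$, and allow error $3M^{-2}/4$. This is a feasible integer program in 35 variables. It can be solved in polynomial time [Lenstra, 1983], and every solution satisfies the lemma. ∎

**The model.** Choose $J$ so that $2^{J-1}\ge A+4$ and $73+J$ is a power of two. The model has a Boolean PRV $E$ and a PRV $F(x)$ with $73+J$ values, which can be coded as a tuple of Boolean PRVs. The counts of these values are:

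- $k_i$ and $N_i-k_i$ for $i=1,\dots,4$;
- $N_5,\dots,N_{34}$;
- $h_1,\dots,h_{34}$ and $c_1,\dots,c_J$;
- one count for the remaining individuals.

Put $c_0=n$ and $\theta_i=h_i-\xi_in$. For a constant integer $K$ chosen below, let
$$G=\sum_in\theta_i^2+\sum_{j=1}^J\bigl(c_j^3-3c_{j-1}c_j\bigr)+\sum_i\bigl(c_JN_i^2-2\theta_ic_{J-1}N_i\bigr)+KN^3.$$
The first sum rounds $\xi_in$. The second takes repeated square roots of $n$. The third magnifies the rounding errors into the $N_i$, and the last term keeps the $N_i$ small.

Give a world weight proportional to $2^{-aG}$ when $E$ is false, and to $2^{-aG+\Psi}$ when $E$ is true. Drop the terms $\xi_i^2n^3$, which are the same in all worlds, and write $n$ as the sum of the counts. Each exponent is then a cubic polynomial in the counts, whose coefficients are integer combinations of 1 and the $\log_2p_i$.

A parfactor on $E,F(x),F(y),F(z)$ without constraints raises each of its entries to a product of three counts. Parfactors with fewer parameters give the terms of lower degree. So these weights come from a fixed model with positive rational tables.

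*Proof of Theorem 2.* Put $Y=R+\sum_iN_i^*$, $M=Y^4$ and $M_j=M^{2^{J-j}}$. Apply Lemma 5 with $n_0=M_0$ and $t_i=N_i^*/M$. This gives $n$ and integers $h_i^*$ such that
$$\theta_i^*=h_i^*-\xi_in=\frac{N_i^*}M+\frac{\eta_i}{M^2},\qquad|\eta_i|\le1.$$
In particular $|\theta_i^*|\le\frac14$. The reduction outputs $n$, which is at most $R^{O(1)}$.

A **profile** $\pi$ lists the $h_i$, $c_j$ and $N_i$. The target profile $\pi^*$ has the values $h_i^*$, $M_j$ and $N_i^*$. These are non-negative and sum to less than $n$.

For any profile, write $e_i=h_i-h_i^*$, $d_j=c_j-M_j$ and $\Delta_i=N_i-N_i^*$. Note that $d_0=n-M_0$ does not depend on the profile, and $0\le d_0\le M^A=o(M_1)$. We bound the increase in each sum of $G$ in going from $\pi^*$ to $\pi$.

*First sum.* The increase is $n\sum_i(e_i^2+2e_i\theta_i^*)\ge\frac n2\sum_ie_i^2$, because the $e_i$ are integers.

*Second sum.* Since $M_{j-1}=M_j^2$,
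$$c_j^3-3c_{j-1}c_j=d_j^2(c_j+2M_j)-2M_j^3-3d_{j-1}(M_j+d_j).$$
The terms $-2M_j^3$ and $-3d_0M_1$ do not depend on the profile. The other cross terms satisfy $|d_0d_1|\le d_0d_1^2$ and, for $j\ge2$,
$$|d_{j-1}|M_j\le\sqrt{M_{j-1}}\,d_{j-1}^2,\qquad|d_{j-1}d_j|\le d_{j-1}^2+d_j^2.$$
For large $M$, their total is at most $\frac12\sum_{j\ge1}M_jd_j^2$. Since $|d_j|\le c_j+M_j$, the increase is at least $\sum_{j\ge1}\bigl(|d_j|^3+\frac M2d_j^2\bigr)$.

*Third sum.* Substitute $c_J=M+d_J$, $c_{J-1}=M^2+d_{J-1}$ and $\theta_i=\theta_i^*+e_i$. The $i$th term increases by $M\Delta_i^2+2\eta_iN_i^*$ plus the remainder
$$-2\eta_iN_i+d_JN_i^2-2\theta_i^*d_{J-1}N_i-2M^2e_iN_i-2e_id_{J-1}N_i.$$
For any $\varepsilon>0$, Young's inequality gives
$$|d|N^2\le\varepsilon|d|^3+C_\varepsilon N^3,\qquad |ed|N\le\varepsilon|e|^3+\varepsilon|d|^3+C_\varepsilon N^3.$$
For integers $e$ it also gives $M^2|e|N\le M^3e^2+N^3$. In addition, $N\le N^2\le N^3$, $|e_i|^3\le ne_i^2$ and $M^3=o(n)$. The 34 remainders therefore have total modulus at most
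$$\sum_{j\ge1}|d_j|^3+\frac n4\sum_ie_i^2+K_0N^3,$$
for an absolute integer constant $K_0$.

Take $K=K_0+18$. Adding the three bounds and the change in $KN^3$ gives
$$G(\pi)-G(\pi^*)\ge\tfrac M2\|\pi-\pi^*\|_2^2+18N^3-O(Y^3).\tag{5}$$

The total weight of the worlds with profile $\pi$ and a given value of $E$ is a product of three factors. These are a multinomial coefficient, $2^{-aG(\pi)}$, and a sum over $k_1,\dots,k_4$. The last factor is $2^{N_1+\dots+N_4}$ when $E$ is false, and $2^{N_1+\dots+N_4}\,\mathbb E\,2^\Psi$ when $E$ is true. In both cases it is at most $2^{18N^3}$.

Moving one individual changes the multinomial coefficient by a factor of at most $n$. So the coefficient at $\pi$ is at most $n^{\|\pi-\pi^*\|_1}$ times the coefficient at $\pi^*$.

Let $w_0$ be the weight of $\pi^*$ with $E$ false. We have $\log n=O(\log M)$ and $Y^3=o(M)$. By (5), each profile other than $\pi^*$ has weight at most $2^{-M/4}w_0$, for either value of $E$. There are $M^{O(1)}$ profiles, so these weights sum to at most $2^{-R}w_0$.

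By Lemma 4, the weight of $\pi^*$ with $E$ true is at least $2^Rw_0$ on a yes-instance and at most $2^{-R}w_0$ on a no-instance. Thus $P(E)\ge1-2^{1-R}$ in the first case and $P(E)\le2^{1-R}$ in the second. Since $n\le R^{O(1)}$, we have $R-1\ge n^\delta$ for a constant $\delta>0$. ∎

## 5 Conclusion

For random variables with at most one argument, counting removes the need to consider individuals separately. We asked whether the counts themselves must be considered separately, and gave two answers.

- Inference to $b$ bits takes time polynomial in $\log n$, $b$, the length of the tables and the curvature bound $\Lambda$. The population size enters polynomially only through $\Lambda$.
- Unless P = NP, $\Lambda$ cannot be replaced by $\log\Lambda$, even for a fixed model with one population and constant additive error in a marginal. Under that assumption, two is the largest number of parameters per parfactor for which every fixed unary model can be solved in polylogarithmic time.

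These results do not classify individual models. Some models with large $\Lambda$ are easy, and we do not know which fixed models with three parameters are hard.

We have not implemented the algorithm. The degree of its polynomial grows quickly with the number of kinds, so a practical version would need to exploit the decompositions that exact lifted algorithms already use.
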